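# Optimal Normalizers for General Self-normalized Sums, with Applications to Symmetric Random Variables and Sequential Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be independent centered random variables with Lyapunov ratio $L_{3,n}$. We ask how close to normal the tail of $\sum X_i/(\sum Y_i^2)^{1/2}$ can be made by the choice of the $Y_i$. For $Y_i=X_i$ the relative error at level $x$ is $O((1+x)^3L_{3,n})$. We show that it is $O((1+x)L_{3,n})$ when $Y_i^2$ is the time at which Rost's solution of the Skorokhod problem embeds $X_i$. Only third moments are needed. In the i.i.d. case the zone of normal approximation grows from $o(n^{1/6})$ to $o(n^{1/2})$. Under a moment condition on the tilted laws, a normalizer attains this zone if and only if it satisfies Wald's identity, and none does better for a skewed law. For a bounded law without atoms, Rost's normalizer is the only function of $X_i$, growing away from zero, that attains the zone in both tails.

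**Keywords:** moderate deviation; self-normalized sums; Skorokhod embedding; Wald's identity.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent random vectors with $EX_i=0$, and write
$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nY_i^2,\qquad s_n^2=\sum_{i=1}^nEX_i^2,\qquad L_{3,n}=s_n^{-3}\sum_{i=1}^nE|X_i|^3 .$$
Let $\bar\Phi$ be the standard normal tail. Cramér type moderate deviation theorems estimate the ratio
$$\mathcal R_n(x)=P(S_n\ge xV_n)/\bar\Phi(x).$$

Two choices of $Y_i$ are classical. For $Y_i^2=EX_i^2$ and i.i.d. summands with an exponential moment, Cramér (1938) showed that $\mathcal R_n(x)\to1$ for $x=o(n^{1/6})$. For $Y_i=X_i$, Jing, Shao and Wang (2003) proved that
$$\mathcal R_n(x)=1+O\big((1+x)^3L_{3,n}\big),\qquad 0\le x\le L_{3,n}^{-1/3}.\tag{1.1}$$
In both cases skewness makes $n^{1/6}$ the true limit. Later work reaches larger $x$ by multiplying $\bar\Phi$ by correction factors (Wang, 2011; Sang and Ge, 2013), or carries the rate in (1.1) to dependent data (Zhang, Liu and Zhang, 2027).

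Gao, Shao and Shi (2022) allowed general $Y_i$. When $\sum EX_i^2=\sum EY_i^2=1$, and under an exponential moment condition linking $X_i$ to $Y_i$, they approximate $\mathcal R_n(x)$ by
$$\exp\Big\{x^3\Big(\frac16\sum EX_i^3-\frac12\sum EX_iY_i^2\Big)\Big\}.\tag{1.2}$$
In regular i.i.d. cases their relative error is $O((1+x)n^{-1/2}+(1+x)^4n^{-1})$.

In their applications $Y_i$ is dictated by the problem. But (1.2) shows that a well chosen $Y_i$ removes the skewness. For instance, $Y_i^2=(X_i^2+2EX_i^2)/3$ does so, and leads to the zone $o(n^{1/4})$. This raises a question that we have not found in the literature. *How far can the zone of normal approximation be widened by the choice of normalizer, and which normalizers are best?*

We show that all terms of the Cramér series can be removed at once, for every law with a third moment. The relevant property is Wald's identity
$$E\exp(\lambda X-\lambda^2Y^2/2)=1 .\tag{1.3}$$
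It suggests taking $(X,Y^2)$ to be the position and time of a stopped Brownian motion. The embedding must be chosen with care, since a stopping time with finite mean may become infinite once a drift is added. We prove that the reversed barrier of Rost (1971) and Chacon (1985) satisfies a moment bound that is uniform in the drift. This replaces $(1+x)^3$ by $1+x$ in (1.1). We also prove that (1.3) is necessary, that the result is sharp, and that Rost's normalizer is unique in a natural class.

Several earlier ideas are related. The inequality "$\le$" in (1.3) is the basic assumption of de la Peña, Klass and Lai (2004), and Delyon (2009) verified it for $Y^2=(X^2+2EX^2)/3$. It yields upper bounds rather than asymptotics.

Under (1.3), $S_n/V_n$ is the signed likelihood root of a curved exponential family. In smooth parametric models the signed root is known to have nearly normal tails far into the large deviation region (Barndorff-Nielsen, 1986; Jensen, 1992; Chan and Lai, 2000). This explains our result heuristically. Those theorems concern a given model with exponential moments and regularity conditions. Here the law of $X_i$ is arbitrary, the model has to be constructed, and the constants are absolute.

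Section 2 states the main results and Section 3 gives two applications. The theorems are proved in Section 4, using four propositions that are proved in the Appendix. The letters $A,c$ denote positive absolute constants, and $C$ may depend on the law of $(X,Y)$.

## 2. Main Results

For a pair $(X,Y)$ and $\lambda\in\mathbb R$, let $W=W(\lambda)=\lambda X-\lambda^2Y^2/2$ and $M=M(\lambda)=X-\lambda Y^2$. Define
$$\rho(\lambda)=Ee^{W},\qquad \ell(\lambda)=E\big[(|M|^3+|Y|^3+|\lambda|Y^4)e^{W}\big].$$
Thus $\ell(0)=E|X|^3+E|Y|^3$. A subscript $i$ refers to the pair $(X_i,Y_i)$.

**Theorem 2.1.** *Let $x>0$ and $\sum EY_i^2=1$. Suppose that $\rho_i=1$ on $[0,3x]$ for all $i$, and put $L=\sup_{0\le\lambda\le3x}\sum\ell_i(\lambda)$. If $(1+x)L\le c$, then*
$$|\mathcal R_n(x)-1|\le A(1+x)L .$$

We next construct pairs to which this applies. Let $B$ be a standard Brownian motion, and let $\mu$ be a centered law with $\mu(\{0\})=0$. By Cox and Peskir (2015), there is a unique pair of left-continuous functions on $(0,\infty)$, a nondecreasing $b_+\in(0,\infty]$ and a nonincreasing $b_-\in[-\infty,0)$, such that
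$$\tau=\inf\{t>0:B_t\notin(b_-(t),b_+(t))\}$$
satisfies $B_\tau\sim\mu$. Moreover, $(B_{t\wedge\tau})$ is uniformly integrable.

For $X\sim\mu$, we call $Y$ a *Rost normalizer* of $X$ if $(X,Y^2)$ has the law of $(B_\tau,\tau)$. If $X$ has an atom at zero, we set $Y=0$ there and use the conditional law of $X$ elsewhere. Put
$$h_0(y)=\inf\{t>0:b_-(t)<y<b_+(t)\}.$$
Call a function $h:\mathbb R\to[0,\infty]$ *V-shaped* if it is nonincreasing on $(-\infty,0)$ and nondecreasing on $(0,\infty)$. The function $h_0$ is V-shaped.

**Theorem 2.2.** *Let $EX=0$ and $E|X|^3<\infty$, and let $Y$ be a Rost normalizer of $X$. Then $EY^2=EX^2$ and*
$$\rho(\lambda)=1,\qquad \ell(\lambda)\le A\,E|X|^3\qquad\text{for all }\lambda\in\mathbb R .$$
*If $X$ has no atoms, then $Y^2=h_0(X)$ almost surely.*

**Corollary 2.1.** *Let $X_i$ be independent and centered with finite third moments, and let $Y_i$ be their Rost normalizers, the pairs being independent. If $x>0$ and $(1+x)L_{3,n}\le c$, then*
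$$\Big|\frac{P(S_n\ge xV_n)}{\bar\Phi(x)}-1\Big|\le A(1+x)L_{3,n}.\tag{2.1}$$
*The same bound holds for the lower tail.*

The normalizer $Y_i$ depends on the law of $X_i$, but not on $n$, $x$ or the other summands. No condition linking $X_i$ to $Y_i$ has to be checked. We do not know whether some normalizer always attains the zone $o(\sqrt n)$ under a finite variance alone.

For the rest of this section the pairs are i.i.d. copies of $(X,Y)$, with
$$EX=0,\qquad EX^2=EY^2=1,\qquad \sup_{0\le\lambda\le\lambda_0}\ell(\lambda)<\infty\ \text{ for some }\lambda_0>0 .\tag{2.2}$$
Given finite third moments, the last condition holds for Rost normalizers. It also holds when $X\le C(1+|Y|)$, since then $(1+\lambda|Y|)^3e^W$ is bounded. Finally, it holds for $Y=1$ under Cramér's condition.

**Theorem 2.3.** *Under (2.2), the following are equivalent.*

1. *$\mathcal R_n(x_n)\to1$ for every positive sequence $x_n=o(\sqrt n)$.*
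2. *$\rho(\lambda)=1$ for all sufficiently small $\lambda\ge0$.*
3. *$|\mathcal R_n(x)-1|\le C(1+x)/\sqrt n$ for all large $n$ and $0<x\le\sqrt n/C$.*

**Remark 2.1.** Let $Y^2=\alpha X^2+1-\alpha$ with $0<\alpha\le1$. Then $\rho$ is analytic on $(0,\infty)$, and $\limsup_{\lambda\to\infty}\rho(\lambda)\le P(X=0)<1$. So the classical self-normalized sum attains the zone $o(\sqrt n)$ for no law with a third moment. The choice $Y=1$ satisfies statement 2 only for the normal law.

The next theorem describes the edge of the zone. Put $m(\lambda)=E[Y^2e^W]$ and $\kappa(\lambda)=E[MY^2e^W]$.

**Theorem 2.4.** *Assume (2.2) and the statements of Theorem 2.3. For all sufficiently small $\lambda>0$ outside a countable set, and $z=\lambda\sqrt{m(\lambda)}$,*
$$\lim_{n\to\infty}\mathcal R_n(z\sqrt n)=\Big(1+\frac{\lambda\kappa(\lambda)}{2m(\lambda)}\Big)^{-1}.\tag{2.3}$$
*As $\lambda\downarrow0$, the right side equals $1-\frac16zEX^3+o(z)$.*

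Hence, if $EX^3\ne0$, no normalizer satisfying (2.2) gives $\mathcal R_n\to1$ uniformly on an interval $(0,z_0\sqrt n]$. The order $x/\sqrt n$ in (2.1) cannot be improved either.

**Theorem 2.5.** *Let $X$ be centered and without atoms, with $E|X|^3<\infty$. Let $Y^2=h(X)<\infty$, where $h$ is V-shaped and $h(y)/|y|\to\infty$ as $|y|\to\infty$. If $\rho=1$ in a neighborhood of zero, then $h(X)=h_0(X)$ almost surely.*

The growth condition cannot be dropped, as $h\equiv1$ with $X$ normal shows. It is no restriction when $X$ is bounded. Combining Theorems 2.2, 2.3 and 2.5 gives the following.

**Corollary 2.2.** *Let $X$ be bounded, centered and without atoms. Among V-shaped $h$ with $Eh(X)=EX^2$ and $Eh(X)^{3/2}<\infty$, there is exactly one, up to null sets, for which both tails of $\sum X_i/(\sum h(X_i))^{1/2}$ are asymptotically normal throughout $x=o(\sqrt n)$. It is $h_0$.*

**Remark 2.2.** Atoms can make randomization necessary. The functions $\lambda\mapsto e^{\lambda y-\lambda^2t/2}$ are linearly independent for distinct $(y,t)$. So if $X\not\equiv0$ takes finitely many values, no function $Y$ of $X$ satisfies (1.3) on an interval.

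## 3. Applications

In the two settings below, the normalizer is available without knowledge of the underlying laws.

### 3.1. Symmetric random variables

Let $\omega_i$ be i.i.d. copies of the exit time of $B$ from $(-1,1)$, independent of the $X_i$. Thus $Ee^{-s\omega_i}=1/\cosh\sqrt{2s}$.

**Theorem 3.1.** *If the $X_i$ are independent and symmetric with finite third moments, then (2.1) holds, in the same range, with $V_n^2=\sum\omega_iX_i^2$.*

No other weight law works for all symmetric distributions. Indeed, for Rademacher $X$, identity (1.3) reads $\cosh\lambda\cdot Ee^{-\lambda^2\omega/2}=1$.

### 3.2. Pooling sequential experiments

Consider $n$ independent experiments. The $i$th observes a standard Brownian motion $B^{(i)}$ up to a stopping time $\tau_i\le t_*$ of its own filtration. This covers group sequential trials with Gaussian responses under the null hypothesis. The stopping rules may be arbitrary and unknown. Let $I=\sum E\tau_i>0$.

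**Theorem 3.2.** *Let $X_i=B^{(i)}_{\tau_i}$ and $Y_i^2=\tau_i$. If $x>0$ and $(1+x)\sqrt{t_*/I}\le c$, then*
$$|\mathcal R_n(x)-1|\le A(1+x)\sqrt{t_*/I}.$$

So when $I\asymp nt_*$, the pooled $z$-statistic that ignores the optional stopping gives $p$-values with vanishing relative error at all levels $e^{-o(n)}$.

## 4. Proofs

We begin with a remark on differentiation. Suppose that $\ell$ is bounded on $[0,\lambda_0]$. Then so is $\rho$, because $W=\lambda M+\lambda^2Y^2/2$ gives $\rho\le e^{\lambda+\lambda^2/2}+\ell$. The successive $\lambda$-derivatives of $e^W$ are $Me^W$, $(M^2-Y^2)e^W$ and $(M^3-3MY^2)e^W$, and that of $Y^2e^W$ is $MY^2e^W$. All of these have bounded absolute expectations. By Fubini's theorem,
$$\rho'=E[Me^W],\qquad \rho''=E[(M^2-Y^2)e^W],\qquad E[Y^2e^{W(\lambda)}]=EY^2+\int_0^\lambda\kappa ,\tag{4.1}$$
and these three functions are Lipschitz on $[0,\lambda_0]$. Also $|\kappa|\le\ell$.

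Let $P_\theta$ be the law with density $\prod_ie^{W_i(\theta)}/\rho_i(\theta)$ with respect to $P$. We often use the identity
$$\sum_iW_i(\theta)-\frac{x^2}2=\theta(S_n-xV_n)-\frac{(\theta V_n-x)^2}2 .\tag{4.2}$$
Below, $N$ is a standard normal variable.

### 4.1. Proof of Theorem 2.1

In the first two propositions, $(\xi_i,\eta_i)$ are independent centered vectors with
$$\tfrac14\le\sum E\xi_i^2\le2,\qquad \sum E|\xi_i|^3\le\beta\le c,\qquad \sum E\eta_i^2\le\delta\le c .$$
Put $Z=\sum(\xi_i+\eta_i)$, $H=\sum\eta_i$ and $\sigma^2=\operatorname{Var}Z$. Let $I$ be a bounded interval of length $|I|$.

**Proposition 4.1.** *We have $|P(Z\in I)-P(\sigma N\in I)|\le A(\beta+\delta|I|)$. In particular, $P(Z\in I)\le A(|I|+\beta)$.*

**Proposition 4.2.** *If $\sum E\xi_i^2\ge3/4$, then for $a,d>0$,*
$$P(Z\in I,\ |H|\ge d)\le A(|I|+\beta)\delta/d^2,\qquad P(|Z|\le aH^2)\le A(a\delta+\beta).$$

The third proposition slices the range of $V_n$ and uses a separate tilt on each slice, an idea going back to Shao (1997).

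**Proposition 4.3.** *Let $\sum EY_i^2=1$, $\lambda>0$ and $(1+\lambda)L\le c$. Suppose that $m_n(\theta)=E_\theta V_n^2$ is $L$-Lipschitz on $[0,2\lambda]$. Suppose also that on this interval $\rho_i(\theta)\le1$,*
$$\sum E_\theta\big(|M_i(\theta)|^3+|Y_i|^3+\theta Y_i^4\big)\le L,\qquad \tfrac34\le\sum\operatorname{Var}_\theta M_i(\theta)\le2 .$$
*Put $x=\lambda\sqrt{m_n(\lambda)}$. For integers $k\ge-x/2$, put $\theta_k=\lambda x/(x+k)$ and $J_k=\{|\lambda V_n-x-k|\le\frac12\}$. Then*
$$P(S_n\ge xV_n,\ J_k)\le e^{(1-x^2)/2}\prod_i\rho_i(\theta_k),\tag{4.3}$$
$$P(S_n\ge xV_n,\ J_k)\le ALk^{-2}e^{-x^2/2}\qquad(k\ne0),\tag{4.4}$$
$$P(\text{no }J_k\text{ occurs})\le\exp\{-1/(512L^2)\}.\tag{4.5}$$

Now assume the hypotheses of Theorem 2.1. By (4.1), on $[0,3x]$ we have $E_\theta M_i=0$ and $\sum E_\theta M_i^2=m_n(\theta)$. Moreover, $m_n$ is $L$-Lipschitz with $m_n(0)=1$. Hence $\lambda^2m_n(\lambda)=x^2$ for some $\lambda\in(x/2,3x/2)$, and Proposition 4.3 applies. Write $m=m_n(\lambda)$.

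Under $P_\lambda$, take $\xi_i=M_i(\lambda)$ and $\eta_i=\lambda(Y_i^2-E_\lambda Y_i^2)/2$, with $\beta=L$ and $\delta=\lambda L$. Then
$$\sum W_i(\lambda)-x^2/2=\lambda Z,\qquad H=\lambda(V_n^2-m)/2 .$$
By (4.2), the event $\{Z\ge0\}$ is contained in $\{S_n\ge xV_n\}$.

*The main term.* Let $\psi(y)=e^{y^2/2}\bar\Phi(y)$. By Proposition 4.1,
$$e^{x^2/2}P(Z\ge0)=E_\lambda[e^{-\lambda Z};Z\ge0]=\int_0^\infty e^{-u}P_\lambda(0\le Z\le u/\lambda)\,du=\psi(\lambda\sigma)+O(L).$$
Here
$$\sigma^2=m+\lambda\sum E_\lambda M_iY_i^2+\frac{\lambda^2}4\sum\operatorname{Var}_\lambda Y_i^2=m+O(\lambda L).$$
So $|\lambda\sigma-x|\le Ax^2L$ and $\lambda\sigma\ge x/2$. Since $|\psi'(y)|\le A(1+y)^{-2}$ for $y\ge0$, we get $\psi(\lambda\sigma)=\psi(x)+O(L)$.

*The remainder.* On $\{S_n\ge xV_n,\ Z<0\}\cap J_0$, identity (4.2) gives
$$0<-\lambda Z\le\tfrac12(\lambda V_n-x)^2\le\min\{\tfrac18,\ 2H^2/m\}.$$
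By Proposition 4.2, this event has $P$-probability at most
$$e^{1/8-x^2/2}P_\lambda\big(|Z|\le2H^2/(\lambda m)\big)\le ALe^{-x^2/2}.$$
By (4.4) and (4.5), the part of $\{S_n\ge xV_n\}$ outside $J_0$ obeys the same bound. Therefore
$$|P(S_n\ge xV_n)-\bar\Phi(x)|\le ALe^{-x^2/2}.$$
The theorem follows because $\psi(x)\ge c/(1+x)$. ∎

### 4.2. Proofs of Theorem 2.2 and Corollary 2.1

Both $\rho$ and $\ell$ are linear in the law of $(X,Y)$, so we may assume that $P(X=0)=0$. Realize $(X,Y^2)$ as $(B_\tau,\tau)$. By uniform integrability and the Doob and Burkholder–Davis–Gundy (BDG) inequalities,
$$E\tau=EX^2,\qquad E\tau^{3/2}\le AE|X|^3 .\tag{4.6}$$
This settles $\lambda=0$. By reflection it remains to treat $\lambda>0$.

Let $p_t$ be the $N(0,t)$ density. Let $\pi_t(y)=P(\tau>t\mid B_t=y)$, defined through the Brownian bridge.

**Proposition 4.4.** *For every $t>0$, the function $\pi_t(y)/y$ is nonincreasing on $(0,\infty)$.*

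Let $y\ge\sqrt t$ and $j\in\{0,1\}$. Multiply the inequality $\pi_t(y)/y\le\pi_t(z)/z$ by $z^{1+j}p_t(z)$ and integrate over $0<z<\sqrt t$. This gives
$$\pi_t(y)\le Ay\,t^{-(1+j)/2}E[(B_t^+)^j;\tau>t].$$
Let $Q_\lambda$ be the law of Brownian motion with drift $\lambda$. Integrating against $p_t(y-\lambda t)$, we obtain
$$Q_\lambda(\tau>t,\ B_t\ge\sqrt t)\le A(\lambda t+\sqrt t)\,t^{-(1+j)/2}E[(B_t^+)^j;\tau>t].\tag{4.7}$$
By the Cameron–Martin formula, for every $y$,
$$Q_\lambda(\tau>t,\ B_t\le y)\le e^{\lambda y-\lambda^2t/2}P(\tau>t).\tag{4.8}$$

If $\lambda^2t\le16$, then (4.7) with $j=0$ and (4.8) with $y=\sqrt t$ give $Q_\lambda(\tau>t)\le AP(\tau>t)$.

If $\lambda^2t>16$, use (4.8) with $y=\lambda t/4>\sqrt t$. The remaining event $\{\tau>t,\ B_t>\lambda t/4\}$ is empty unless $b_+(t)>\lambda t/4$. In that case optional stopping and the monotonicity of $b_+$ give
$$E[B_t^+;\tau>t]\le E[B_\tau^+;\tau>t]\le E[X;X>\lambda t/4].$$
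Applying (4.7) with $j=1$, we conclude that for all $t>0$,
$$Q_\lambda(\tau>t)\le Ae^{-\lambda^2t/4}P(\tau>t)+A\lambda\,\mathbf 1\{\lambda^2t>16\}\,E[X;X>\lambda t/4].\tag{4.9}$$

The right side tends to zero as $t\to\infty$. By Wald's likelihood ratio identity, $\rho(\lambda)=Q_\lambda(\tau<\infty)=1$, and the tilted law of $(X,Y^2)$ is the $Q_\lambda$-law of $(B_\tau,\tau)$. Integrating (4.9) against $(\frac32\sqrt t+2\lambda t)\,dt$ and using (4.6), we get
$$E_{Q_\lambda}[\tau^{3/2}+\lambda\tau^2]\le AE\tau^{3/2}+A\int_0^\infty\lambda^2t\,E[X;X>\lambda t/4]\,dt\le AE|X|^3 .$$
Under $Q_\lambda$, the BDG inequality bounds the third absolute moment of $B_\tau-\lambda\tau$ by $AE_{Q_\lambda}\tau^{3/2}$. Hence $\ell(\lambda)\le AE|X|^3$.

Next, path continuity and monotonicity of the boundaries give $B_\tau\in\{b_-(\tau),b_+(\tau)\}$. A monotone function takes only countably many values more than once. Outside these values, $b_\pm(t)=y$ implies $t=h_0(y)$. So $\tau=h_0(X)$ almost surely when $X$ has no atoms.

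Finally, replacing $(X,Y)$ by $(aX,aY)$ replaces $\rho(\lambda)$ by $\rho(a\lambda)$ and $\ell(\lambda)$ by $|a|^3\ell(a\lambda)$. Corollary 2.1 follows from Theorem 2.1 applied to $\pm(X_i,Y_i)/s_n$. ∎

### 4.3. Proof of Theorem 2.3

Theorem 2.1, applied to $(X_i,Y_i)/\sqrt n$, shows that statement 2 implies statement 3. Clearly 3 implies 1.

Assume statement 1. Then there are $z_0>0$ and $n_0$ such that
$$\tfrac12\le\mathcal R_n(x)\le2\qquad(n\ge n_0,\ 0<x\le z_0\sqrt n).\tag{4.10}$$
Otherwise a diagonal sequence would contradict statement 1.

*First, $\rho\le1$ near $0+$.* Put $w=E_\lambda W(\lambda)$. By (2.2), $w\to0$ as $\lambda\downarrow0$. By Jensen's inequality, $w\ge\log\rho(\lambda)$. Suppose that $\lambda$ is so small that $2w\le z_0^2$, and that $\varepsilon=\frac13\log\rho(\lambda)>0$. Take $x^2=2n(w-\varepsilon)$. By (4.2) and the law of large numbers,
$$P(S_n\ge xV_n)\ge\rho(\lambda)^ne^{-n(w+\varepsilon)}P_\lambda\Big(\Big|\sum W_i(\lambda)-nw\Big|\le n\varepsilon\Big)=(1-o(1))\,e^{n\varepsilon-x^2/2}.$$
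This contradicts (4.10).

*Second, $\rho\ge1$ near $0+$.* By (4.1), near $0+$ we have $\rho\ge\frac12$, the function $E_\lambda Y^2$ is Lipschitz, and $\operatorname{Var}_\lambda M$ is close to $1$. Fix a sufficiently small $\lambda>0$. For large $n$, Proposition 4.3 then applies to $(X_i,Y_i)/\sqrt n$, with $\sqrt n\lambda$ in place of $\lambda$ and $L=C/\sqrt n$. The level is $x=\lambda(nE_\lambda Y^2)^{1/2}\le z_0\sqrt n$.

Suppose that $\rho(\lambda)<1$. For each fixed $k$ we have $\theta_k/\sqrt n\to\lambda$, so (4.3) gives
$$\sqrt n\,e^{x^2/2}P(S_n\ge xV_n,\ J_k)\to0 .$$
By (4.4), these terms are at most $Ck^{-2}$ for $k\neq0$. The contribution of (4.5) is negligible because $\lambda$ is small. By dominated convergence, $\mathcal R_n(x)\to0$. This again contradicts (4.10). ∎

### 4.4. Proof of Theorem 2.4

The curvature factor in (2.3) is of the kind that appears in exact large deviation asymptotics; see Borovkov (2025) for $Y=X$. We give a direct proof, since $(X,Y^2)$ need not have exponential moments under $P_\lambda$.

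*Step 1: $W(\lambda)$ is lattice for at most countably many small $\lambda>0$.* Suppose not. Two such values of $\lambda$ show that $(X,Y^2)$ is discrete. For three distinct atoms $(y_j,t_j)$, the ratio
$$\frac{y_2-y_0-\lambda(t_2-t_0)/2}{y_1-y_0-\lambda(t_1-t_0)/2}$$
is rational for uncountably many $\lambda$. It therefore takes some value twice, and so it is constant. Thus all atoms are collinear, and $Y^2=1+aX$ for some $a$.

Now (1.3) says that $Ee^{(\lambda-a\lambda^2/2)X}=e^{\lambda^2/2}$ for small $\lambda\geq0$, which determines the law of $X$. Either $a=0$ and $X$ is normal, or $Y^2$ is inverse Gaussian. Neither law is discrete, a contradiction.

*Step 2: a local limit theorem.* Fix a small $\lambda$ with $W(\lambda)$ nonlattice, and let $x=z\sqrt n$. Put $\gamma=\operatorname{Var}_\lambda Y^2$ and
$$\bar W=\sum W_i(\lambda)-\frac{x^2}2,\qquad U_n=\frac{V_n^2-nm}{\sqrt n},\qquad \sigma^2=m+\lambda\kappa+\frac{\lambda^2\gamma}4,\qquad s^2=\frac{m\gamma-\kappa^2}{\sigma^2}.$$
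Under $P_\lambda$, the variance of $W$ is $\lambda^2\sigma^2$, and $s^2$ is the residual variance of $Y^2$ after linear regression on $W$. We claim that for each bounded interval $I$,
$$\sqrt n\,P_\lambda(\bar W\in I,\ U_n\in\cdot\,)\longrightarrow\frac{|I|}{\sqrt{2\pi}\,\lambda\sigma}P(sN\in\cdot\,)\quad\text{weakly}.\tag{4.11}$$

We follow the Fourier method of Stone (1965). Let $\varphi$ be the characteristic function of the centered vector $(W,Y^2)$ under $P_\lambda$. For continuous integrable $g$ with $\hat g$ compactly supported,
$$\sqrt n\,E_\lambda[g(\bar W)e^{irU_n}]=\frac1{2\pi}\int\hat g\Big(\frac t{\sqrt n}\Big)\varphi\Big(\frac t{\sqrt n},\frac r{\sqrt n}\Big)^ndt\longrightarrow\frac{\hat g(0)\,e^{-s^2r^2/2}}{\sqrt{2\pi}\,\lambda\sigma}.$$
To justify the limit, note that $1-|\varphi(t,0)|^2\ge t^2/C$ on compact sets, as $W$ is nonlattice. By (A.1) below, the $n$th power is then at most $e^{-t^2/C+r^2\gamma/2}$ in modulus, so dominated convergence applies. Approximating $\mathbf 1_I$ by the functions (A.2) and using Lévy's continuity theorem proves (4.11).

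*Step 3: the limit.* Put $D=(\lambda V_n-x)^2/2$. For bounded $U_n$ we have $\lambda V_n-x=\lambda U_n/(2\sqrt m)+o(1)$. For a positive integer $K$, (4.2) and (4.11) give
$$\begin{aligned}\sqrt n\,e^{x^2/2}P\big(S_n\ge xV_n,\ |\lambda V_n-x|\le K+\tfrac12\big)&=\sqrt n\,E_\lambda\big[e^{-\bar W};\ \bar W\ge-D,\ |\lambda V_n-x|\le K+\tfrac12\big]\\&\to\frac1{\sqrt{2\pi}\,\lambda\sigma}E\Big[e^{\lambda^2s^2N^2/(8m)};\ \frac{\lambda s|N|}{2\sqrt m}\le K+\tfrac12\Big].\end{aligned}$$
Large values of $\bar W$ are negligible here, because Proposition 4.1 gives $\sqrt nP_\lambda(\bar W\in I)\le C$ for all unit intervals $I$. By (4.4) and (4.5), the other values of $V_n$ contribute at most $C/K+o(1)$.

Letting $K\to\infty$, we obtain
$$\lim_n\mathcal R_n(z\sqrt n)=\frac z{\lambda\sigma}\Big(1-\frac{\lambda^2s^2}{4m}\Big)^{-1/2}.$$
This is (2.3), since $\sigma^2\{1-\lambda^2s^2/(4m)\}=m\{1+\lambda\kappa/(2m)\}^2$.

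*Step 4: $\kappa(0+)=EX^3/3$.* Fix $K\ge2$ and let $G=\{\lambda|Y|\le K,\ \lambda|M|\le K^2\}$. On $G$ we have $\lambda|X|\le2K^2$, and $\mathbf 1_G\to1$ as $\lambda\downarrow0$. By dominated convergence, $E[MY^2e^W;G]\to EXY^2$.

By (2.2), $E[|Y|^3e^W;\lambda|Y|>K]\le C/K$. On the rest of $G^c$ we have $|Y|\le|M|/K$. Hölder's inequality therefore gives $E[|M|Y^2e^W;G^c]\le CK^{-2/3}$. Hence $\kappa(0+)=EXY^2$.

Next, (1.3) and (2.2) give
$$\lambda^{-3}E\big[e^W-1-\lambda X-\tfrac12\lambda^2(X^2-Y^2)\big]=0 .$$
By Taylor's formula and dominated convergence, the part over $G$ tends to $E(X^3-3XY^2)/6$. On $G^c$, the exponential contributes at most $C/K^3$. Also $\lambda\max(|X|,|Y|)\ge1$ on $G^c$, so the polynomial contributes at most $AE[|X|^3+|Y|^3;G^c]\to0$. Letting $K\to\infty$ gives $EX^3=3EXY^2$. ∎

### 4.5. Proof of Theorem 2.5

Equation (1.3) is a Fredholm equation of a type used for first passage problems since Shepp (1967). Christensen, Fischer and Hallmann (2023) study uniqueness of the passage law for a given boundary. De Angelis and Kitapbayev (2017) characterize Rost's boundaries by Volterra equations. Our argument compares heat potentials, in the spirit of McConnell (1991).

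The growth of $h$ makes $\rho$ analytic on $(0,\infty)$ and on $(-\infty,0)$. Thus $\rho\equiv1$. Let $\mu$ be the law of $X$, and put
$$\Gamma_t(y)=\int_0^{t^+}p_s(y)\,ds,\qquad v(t,y)=\Gamma_t(y)-E\,\Gamma_{t-h(X)}(y-X).$$
Then $v$ is continuous and $|v|\le\sqrt t$. Define $v_0$ in the same way from $h_0$. By the strong Markov property, $v_0(t,\cdot)$ is the density of the expected occupation measure of $B$ up to time $t\wedge\tau$. So $v_0\ge0$, and $v_0(t,y)=0$ for $t\le h_0(y)$.

Recall that $\int_0^\infty e^{-\lambda^2t/2}p_t(y)\,dt=e^{-\lambda|y|}/\lambda$ for $\lambda>0$. Using $\rho(\lambda)=1$, we find for $y>0$ that
$$\int_0^\infty e^{-\lambda^2t/2}v(t,y)\,dt=\frac4{\lambda^3}E\big[\sinh(\lambda(X-y))\,e^{-\lambda^2h(X)/2};\ X>y\big].\tag{4.12}$$
On $\{X>y\}$ we have $h(X)\ge h(y)$ and $X\le C+h(X)$. So (4.12) is $O(e^{-a\lambda^2/2})$ as $\lambda\to\infty$, for each $a<h(y)$.

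Consequently, the entire function $s\mapsto\int_0^ae^{s(a-t)}v(t,y)\,dt$, which has exponential type, is bounded on both axes. By the Phragmén–Lindelöf principle it is constant, and hence zero. Thus $v(t,y)=0$ for $t\le h(y)$. The same holds for $y<0$.

The function $w=v-v_0$ satisfies, in the sense of distributions,
$$(\partial_t-\tfrac12\partial_y^2)w=\big(\mathbf 1\{t>h_0(y)\}-\mathbf 1\{t>h(y)\}\big)\,dt\,\mu(dy).$$
On the open set $\{w>0\}$ we have $v>0$, and so $t>h(y)$ if $y\ne0$. Hence $w$ is a subsolution of the heat equation there. It vanishes at $t=0$, and it tends to zero as $|y|\to\infty$, uniformly for bounded $t$. The maximum principle gives $w\le0$.

Let $0<y<y'$ with $\mu((y,y'])>0$. For $\lambda\ge1$, (4.12) is at least a positive multiple of $\lambda^{-3}e^{-\lambda^2h(y')/2}$. The corresponding transform of $v_0$ is $O(e^{-a\lambda^2/2})$ for each $a<h_0(y)$. Since $v\le v_0$, it follows that $h_0(y)\le h(y')$.

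For $\mu$-almost every $y>0$, the function $h$ is right-continuous at $y$ and $\mu((y,y'])>0$ for all $y'>y$. The case $y<0$ is symmetric, so $h_0(X)\le h(X)$ almost surely. Both normalizers satisfy (1.3) at $\lambda=1$, which forces equality. ∎

### 4.6. Proofs of Theorems 3.1 and 3.2

For Theorem 3.1, condition on $|X_i|=a$. Then $(X_i,\omega_iX_i^2)$ has the law of the position and time at which $B$ exits $(-a,a)$. This is the Rost pair of the symmetric law on $\{\pm a\}$. Theorem 2.2 and averaging over $a$ give $\rho_i\equiv1$ and $\ell_i\le AE|X_i|^3$. Theorem 2.1 now applies as in Corollary 2.1.

For Theorem 3.2, rescale so that $I=1$, and put $\nu=\sqrt{t_*}$. Optional stopping gives $\rho_i\equiv1$. For $0\le\lambda\nu\le1$, the BDG inequality under the drifted law gives $\ell_i(\lambda)\le A\nu E_\lambda\tau_i$. By (4.1) and Gronwall's inequality, $E_\lambda\tau_i\le AE\tau_i$ in this range. Hence $L\le A\nu$ when $3x\nu\le1$, and Theorem 2.1 applies. ∎

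## Appendix A. Proofs of Propositions

### A.1. Proof of Proposition 4.1

Let $f_i$ and $\sigma_i^2$ be the characteristic function and variance of $Z_i=\xi_i+\eta_i$. Let $\tilde Z_i$ be its symmetrization, and put
$$q_i=\tfrac12(1-|f_i(t)|^2)=E\sin^2(t\tilde Z_i/2).$$
We use the elementary bounds
$$\sin^2(a+b)\ge\tfrac12\sin^2a-b^2,\qquad \sin^2a\ge a^2-|a|^3 .\tag{A.1}$$
For $|t|\le T=1/(32\beta)$ and $\delta\le1/32$, they give
$$\sum q_i\ge\frac{t^2}{16}-\frac{\beta|t|^3}2-\frac{\delta t^2}2\ge\frac{t^2}{32}.$$
Both $|f_i(t)|$ and $e^{-\sigma_i^2t^2/2}$ are at most $e^{-q_i}$, and $q_i\le\frac12$. By Taylor's formula,
$$|f_i(t)-e^{-\sigma_i^2t^2/2}|\le E\min(|tZ_i|^3,t^2Z_i^2)+\min(|t\sigma_i|^3,t^2\sigma_i^2)\le A\big(|t|^3E|\xi_i|^3+t^2E\eta_i^2\big).$$
Telescoping the products, we obtain
$$|Ee^{itZ}-e^{-\sigma^2t^2/2}|\le A(\beta|t|^3+\delta t^2)e^{-t^2/32}\qquad(|t|\le T).$$

Note that $\sigma\ge1/4$. If $|I|\ge1$, Esseen's smoothing inequality bounds the error by $A(\beta+\delta)$, which suffices.

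If $|I|<1$, we use Selberg's functions (Vaaler, 1985). These are continuous integrable functions $g_\pm$ with
$$g_-\le\mathbf 1_I\le g_+,\qquad \operatorname{supp}\hat g_\pm\subset[-T,T],\qquad \|g_\pm-\mathbf 1_I\|_1=2\pi/T .\tag{A.2}$$
Fourier inversion gives $|Eg_\pm(Z)-Eg_\pm(\sigma N)|\le A(|I|+\beta)(\beta+\delta)$. Also $|Eg_\pm(\sigma N)-P(\sigma N\in I)|\le A\beta$. These two bounds complete the proof. ∎

### A.2. Proof of Proposition 4.2

Since $E\xi_i^2\le\beta^{2/3}$, the indices can be split into two groups, each with $\sum E\xi_i^2\ge1/4$. Write $H=H_1+H_2$ accordingly, so that $|H|\le2\max_j|H_j|$. Condition on group $j$ and apply Proposition 4.1 to the other group. This gives
$$P(Z\in I,\ |H_j|\ge d/2)\le A(|I|+\beta)P(|H_j|\ge d/2),\qquad P(|Z|\le4aH_j^2)\le A(aEH_j^2+\beta).$$
Now use $EH_j^2\le\delta$ and Chebyshev's inequality, and sum over $j$. ∎

### A.3. Proof of Proposition 4.3

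For small $c$ we have $0.95\le m_n(\lambda)\le1.05$. Also $0<\theta_k\le2\lambda$, and $|\theta_kV_n-x|\le1$ on $J_k$. Put $\bar W_k=\sum W_i(\theta_k)-x^2/2$. By (4.2) and a change of measure,
$$P(S_n\ge xV_n,\ J_k)\le e^{-x^2/2}\prod_i\rho_i(\theta_k)\cdot E_{\theta_k}\big[e^{-\bar W_k};\ \bar W_k\ge-\tfrac12,\ J_k\big].\tag{A.3}$$
This proves (4.3).

Let $k\ne0$. Under $P_{\theta_k}$, let $\xi_i$ and $\eta_i$ be the centered versions of $M_i(\theta_k)$ and $\theta_kY_i^2/2$, with $\beta=8L$ and $\delta=\theta_kL$. Then $\bar W_k-\theta_kZ$ is constant, and $H=\theta_k(V_n^2-m_n(\theta_k))/2$. On $J_k$,
$$\lambda^2|V_n^2-m_n(\lambda)|=|\lambda V_n-x|(\lambda V_n+x)\ge|k|(x+k)/4 .$$
On the other hand, $(x+k)^2\ge x^2/4\ge\lambda^2/8$. So for $\lambda L\le1/64$,
$$\lambda^2|m_n(\theta_k)-m_n(\lambda)|\le\frac{\lambda^3L|k|}{x+k}\le|k|(x+k)/8 .$$
Therefore $|H|\ge|k|x/(16\lambda)\ge|k|/20$ on $J_k$.

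Split the range of $\bar W_k$ into unit intervals. By Proposition 4.2, the expectation in (A.3) is at most
$$\sum_{j\ge0}e^{1/2-j}A(\theta_k^{-1}+L)\,\theta_kL\,k^{-2}\le ALk^{-2}.$$
This proves (4.4).

If no $J_k$ occurs, then $\lambda V_n<x+\lceil-x/2\rceil-\frac12\le5x/6$, and so $V_n^2\le3/4$. Since $e^{-u}\le1-u+u^{3/2}$ for $u\ge0$, we have for every $s>0$,
$$P(V_n^2\le3/4)\le e^{3s/4}Ee^{-sV_n^2}\le\exp(-s/4+s^{3/2}L).$$
The choice $s=1/(64L^2)$ gives (4.5). ∎

### A.4. Proof of Proposition 4.4

We use the variation diminishing property of the Gaussian kernel (Karlin, 1968). Let $\mathcal C_s$ be the class of functions $0\le u\le p_s$ for which $u(y)/(yp_s(y))$ is nonincreasing on $(0,\infty)$. This class contains $p_s$. It is preserved under multiplication by the indicator of an interval containing zero.

We claim that $u\in\mathcal C_s$ implies $u*p_r\in\mathcal C_{s+r}$. Fix $a>0$ and put $g(y)=u(y)-ayp_s(y)$. There is a finite $y_0\ge0$ such that $g\ge0$ to the left of $y_0$ and $g\le0$ to its right. Hence
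$$\frac{(g*p_r)(y)}{p_r(y-y_0)}=\int g(z)\exp\Big\{\frac{(z-y_0)(2y-z-y_0)}{2r}\Big\}dz$$
is nonincreasing in $y$. It follows that
$$(g*p_r)(y)=(u*p_r)(y)-\frac{as}{s+r}\,yp_{s+r}(y)$$
never changes sign from negative to positive. Since $a>0$ is arbitrary, the claim follows.

By induction, $P(F\mid B_t=y)/y$ is nonincreasing on $(0,\infty)$ whenever $F$ requires $B$ to lie in prescribed intervals containing zero at finitely many times in $(0,t]$. This property survives monotone limits of events.

By left-continuity of $b_\pm$, the event
$$F_{r,\alpha}=\{\alpha b_-(s)\le B_s\le\alpha b_+(s)\text{ for }r\le s\le t\}$$
is a decreasing limit of such events along dyadic grids. Finally, $b_+$ and $-b_-$ are positive and lower semicontinuous. Therefore
$$\{\tau>t\}=\bigcap_{0<r<t}\ \bigcup_{0<\alpha<1}F_{r,\alpha},$$
and both of these limits are monotone. ∎
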